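# Estimating the periods in a sum of two periodic functions of unknown shape: a corrected theorem and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gassiat and Lévy-Leduc (2003) state an asymptotic expansion for an estimator of the two periods of a sum of periodic functions of unknown shape, sampled with step $t_n$ in Gaussian white noise. We show that their statement is false as printed, and give a short proof of a corrected one. We assume that $t_n\to0$ and $nt_n^2\to\infty$, that the periods are identifiable and lie in a known compact interval, and that the derivatives of the shapes have absolutely convergent Fourier series. If the Fourier mass above the Nyquist frequency is $o(n^{-1/2})$, a modified estimator is asymptotically Gaussian at rate $n^{3/2}t_n$. It is then efficient when the components have no common harmonic, in particular for every irrational ratio of the periods. With common harmonics, one Newton step recovers the announced expansion, provided that its matrix is invertible and a bound on the denominator of the ratio is available. Three counterexamples show that the estimator must be changed, and that the condition on the Fourier mass and the bound on the denominator cannot simply be dropped.

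## 1 Introduction.

The data are

$$X(j)=s_0(jt_n)+\varepsilon(j),\qquad 1\le j\le n,\tag{1}$$

where the $\varepsilon(j)$ are independent $\mathcal N(0,\sigma_0^2)$ variables and $\sigma_0>0$ is unknown. The signal $s_0$ has one or two periodic components of unknown shape, whose periods are to be estimated.

For one period, efficient estimation by a cumulated periodogram goes back to Golubev (1988) in continuous time, and to Quinn and Thomson (1991) for trigonometric polynomials. Hall and Yin (2003) treat several periods with a random design. Model (1) is studied by Gassiat and Lévy-Leduc (2003), hereafter GL. Their main result, Theorem 2, gives a linear expansion at rate $n^{3/2}t_n$ for an estimator of two periods, with efficiency in the absence of common harmonics. All our references are to the preprint of September 5, 2003. We have not seen the journal version of 2006.

Lavielle and Lévy-Leduc (2005) use a penalized criterion instead. Castillo (2007) and Lévy-Leduc et al. (2008) treat one period in other observation schemes and, like GL, analyse the criterion near rational multiples of the truth. Serra (2026) gives a Bayesian treatment of one period in continuous time. We know of no other proof of the two-period expansion.

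Theorem 2 of GL cannot be proved verbatim, because it is false. We prove its conclusion on the whole identifiable class of GL, with three amendments.

1. **The estimator is changed.** That of GL is inconsistent for $2\cos(2\pi t)+\cos(2\pi t/\sqrt2)$.
2. **The expansion has a remainder due to aliasing**, which is negligible under condition (A) below. Under the smoothness assumption of GL alone, no estimator attains the announced rate at every signal.
3. **With common harmonics, the tuning constant must bound the denominator of the ratio of the periods.** No single estimator has the announced expansion at all ratios. This constant replaces the signal-dependent threshold of GL, and it is not needed for consistency, asymptotic normality or efficiency.

Conversely, the conditions (S2), (I1)–(I5) and (N4) of GL are not used.

The simplification comes from locating the periods before maximizing anything. We cover the large values of the periodogram by two arithmetic progressions, and discard the harmonics at which these nearly meet. Each remaining harmonic then behaves like a single sinusoid. This removes the case analysis over fractions of the two periods, the Laplace transforms of quadratic forms, and all third derivatives.

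Several ingredients are borrowed. The cumulated periodogram and the choice of the smallest candidate are Golubev's. The identifiable class, the two-period criterion and the least favourable direction come from GL. A uniform bound on the transformed noise followed by a Taylor expansion is the method of Walker (1971) and Hannan (1973). Thresholding a periodogram is standard, see Chen et al. (2019), and so is fitting a harmonic sieve to its peaks, see Duifhuis et al. (1982). The Newton correction is Le Cam's one-step method. Two counterexamples use a classical category argument, see for instance Putter and van Zwet (1996).

Section 2 collects the tools. Section 3 applies them to one period, and is not needed afterwards. Section 4 contains the main theorem and the counterexamples. The remaining proofs are in section 5.

## 2 General ideas and assumptions.

Write $e(x)=\exp(2\mathrm i\pi x)$, $T=nt_n$ and $v_n=T\sqrt n$. The components of $s_0$ are $s_i(t)=f_i(t/\tau_i^0)$, where each $f_i$ is real and non-constant with least period 1. Their Fourier coefficients satisfy

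$$\textbf{(S1)}:\quad \sum_k|k|\,|c_k(f_i)|<\infty .$$

For a vector of periods $\theta$, let $\mathcal L(\theta)=\bigcup_i\mathbb Z/\theta_i$. Collecting equal frequencies, write

$$s_0(t)=\sum_{\lambda\in\mathcal L(\tau^0)}a_\lambda e(\lambda t),\qquad \Sigma=\{\lambda>0:a_\lambda\ne0\},\qquad h_\lambda(t)=2\operatorname{Re}\big(a_\lambda e(\lambda t)\big).$$

The number $m=m_n$ of harmonics used satisfies

$$\textbf{(N)}:\quad m\to\infty,\qquad m^2t_n\to0,\qquad m^2/(nt_n^2)\to0 .$$

This follows from the assumptions of GL, whose (N3) contains the last limit together with $mt_n\le\delta_n/8$ and $m\delta_n\to0$. Such an $m$ exists whenever $t_n\to0$ and $nt_n^2\to\infty$. **We assume (S1) and (N) throughout.**

The Fourier mass above the Nyquist frequency is

$$\rho_n=\sum_{|\lambda|>1/(2t_n)}|a_\lambda| .$$

By (S1), $\rho_n=o(t_n)$. Where stated, we assume

$$\textbf{(A)}:\quad \sqrt n\,\rho_n\to0 .$$

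This holds for trigonometric polynomials. It also holds if $\sum_k|k|^\kappa|c_k(f_i)|<\infty$ and $nt_n^{2\kappa}=O(1)$ for some $\kappa>1$.

The symbol $R_n$ stands for any quantity of the form $o_P(1)+O_P(\sqrt n\rho_n)$. With $\eta_n=\rho_n+n^{-1/2}\log n$, assumption (N) gives

$$m/T=o(n^{-1/2}),\qquad m^3=o(\sqrt n),\qquad m^2\eta_n\to0.\tag{2}$$

For real exponential series $p,q$ whose differentiated series converge absolutely, put

$$\langle p,q\rangle=\frac1{12}\lim_{U\to\infty}\frac1U\int_0^Up'q',\qquad S_n[p]=\frac1{\sqrt n}\sum_{j=1}^n\Big(\frac12-\frac jn\Big)p'(jt_n)\,\varepsilon(j).$$

Series with no common non-zero frequency are orthogonal, and $\langle h_\lambda,h_\lambda\rangle=(2\pi\lambda)^2|a_\lambda|^2/6$.

### 2.1 The Fourier transform of the data.

For $r=0,1,2$, define

$$D_r(\mu)=\frac1n\sum_{j=1}^n\Big(\frac jn\Big)^rX(j)\,e(-\mu jt_n),\qquad \varphi_r(x)=\frac1n\sum_{j=1}^n\Big(\frac jn\Big)^re(-jx).$$

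Let $Z_r$ be $D_r$ with $\varepsilon$ in place of $X$, and let $D=D_0$. The cumulated periodogram is

$$\Lambda_n(\tau)=\sum_{k=1}^m|D(k/\tau)|^2 .$$

Summation by parts gives

$$|\varphi_r|\le1,\qquad |\varphi_r(x)|\le \frac{C}{n|x|}\quad\text{for }0<|x|\le\frac34.\tag{3}$$

Since $|\varphi_0(x)|=|\sin\pi nx|/|n\sin\pi x|$, we also have

$$x_n\to0\ \text{ and }\ |\varphi_0(x_n)|\to1\quad\Longrightarrow\quad nx_n\to0.\tag{4}$$

**Lemma 1.** *The event $\Omega_n=\{\max_r\sup_\mu|Z_r(\mu)|\le n^{-1/2}\log n\}$ has probability tending to 1. Moreover, for $|\mu|\le1/(4t_n)$ and $d>0$,*

$$\Big|D_r(\mu)-Z_r(\mu)-\sum_{|\lambda-\mu|\le d}a_\lambda\varphi_r\big((\mu-\lambda)t_n\big)\Big|\le\frac C{Td}+\rho_n .$$

From now on, deterministic limits and the symbols $o$, $O$ refer to an arbitrary sequence of outcomes $\omega_n\in\Omega_n$. They are therefore uniform on $\Omega_n$.

### 2.2 Isolated frequencies.

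Call a point of $\mathcal L(\tau^0)$ *isolated* if no other point of $\mathcal L(\tau^0)$ lies within $1/(2m)$ of it. For a finite set $A$ of positive points of $\mathcal L(\tau^0)$, put

$$C_A(x,y)=\operatorname{Re}\sum_{\lambda\in A}D(\lambda/x)\,\overline{D(\lambda/y)} .$$

Every criterion that we differentiate is a combination of such functions.

**Lemma 2.** *Let $A=A_n$ be a possibly random set whose points, on $\Omega_n$, are isolated and $O(m)$. Suppose that $A$ converges to a fixed set $A^0$, in the sense that on each bounded interval the two sets coincide for large $n$. Let $p=\sum_{\lambda\in A^0}h_\lambda$.*

*(i) If $x-1=O(m^{-3})$, then*
$$C_A(x,x)=\sum_{\lambda\in A}|a_\lambda|^2\,\big|\varphi_0\big(\lambda t_n(1/x-1)\big)\big|^2+o(1).$$

*(ii) The first derivatives satisfy*
$$\partial_xC_A(1,1)=\partial_yC_A(1,1)=\frac T{2\sqrt n}\big(S_n[p]+R_n\big).$$

*(iii) If $x-1$ and $y-1$ are $o(1/T)$, then*
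$$T^{-2}\nabla^2C_A(x,y)\to\langle p,p\rangle\begin{pmatrix}-2&3/2\\3/2&-2\end{pmatrix}.$$

The entries of this matrix add up to $-1$. Hence, if $p\ne0$ and $x_n=1+o(1/T)$ is a stationary point of $x\mapsto C_A(x,x)$, the mean value theorem gives

$$v_n(x_n-1)=\frac{S_n[p]}{\langle p,p\rangle}+R_n.\tag{5}$$

### 2.3 LAN property and efficient Fisher information.

As in GL, the local alternatives have periods $\tau_i^0+u_i/v_n$, shapes $f_i+b_i/\sqrt n$ and noise level $\sigma_0+c/\sqrt n$. Here the $b_i$ are 1-periodic with summable Fourier coefficients. Under an alternative, $\varepsilon(j)$ in $S_n$ is read as $X(j)-s_0(jt_n)$.

An estimator is *regular* if $v_n(\hat\tau-\tau^0)-u$ has the same limit law under all these alternatives. It is *efficient* if, in addition, this law is a convolution factor of the limit law of every regular estimator.

**Proposition 1.** *Under a local alternative, finitely many variables $S_n[p]$ are jointly asymptotically Gaussian, with means $\sum_iu_i\langle p,s_i\rangle/\tau_i^0$ and covariances $\sigma_0^2\langle p,q\rangle$.*

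*Suppose that there is one component, or that $\langle s_1,s_2\rangle=0$. Then any estimator satisfying*

$$v_n(\hat\tau_i-\tau_i^0)=\tau_i^0\,\frac{S_n[s_i]}{\langle s_i,s_i\rangle}+o_P(1)\tag{6}$$

*is efficient, and the efficient information is $I_*=\operatorname{diag}\big(\langle s_i,s_i\rangle/(\sigma_0\tau_i^0)^2\big)$.*

## 3 The single period model.

Here the estimator of GL can be kept. Let $\Theta_n=[\delta_n,\Delta_n]$ and $\gamma_n$ satisfy

$$8mt_n\le\delta_n\to0,\qquad \Delta_n\to\infty,\qquad \Delta_n=o(T),\qquad \gamma_n\to0,\qquad n^{1/5}\gamma_n\to\infty,$$

as they do in GL. Let $\tilde\tau$ be the smallest point of $\Theta_n$ at which $\Lambda_n\ge(1-\gamma_n)\max_{\Theta_n}\Lambda_n$. Let $\hat\tau$ maximize $\Lambda_n$ over $|\tilde\tau/\tau-1|<1/8$.

**Theorem 1.** *Under (S1), (N) and (A), $\hat\tau$ satisfies (6) and is efficient.*

*Proof.* Write $c_\ell=a_{\ell/\tau^0}$ and $E=\sum_{\ell\ge1}|c_\ell|^2$. Lemma 1 with $d=1/(3\tau^0)$ leaves at most one frequency $\ell/\tau^0$ in each $D(k/\tau)$. For a given $\ell$, the integers $k$ other than the one nearest to $\ell\tau/\tau^0$ contribute $O(|c_\ell|^2\tau^2/T^2)$ to $\Lambda_n$, by (3). Therefore, uniformly on $\Theta_n$,

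$$\Lambda_n(\tau)=\sum_{\ell\ge1}|c_\ell|^2w_\ell(\tau)+O(\tau^2/T^2+m\eta_n).\tag{7}$$

Here $w_\ell(\tau)=|\varphi_0((k/\tau-\ell/\tau^0)t_n)|^2$ if the nearest $k$ satisfies $1\le k\le m$ and $|k/\tau-\ell/\tau^0|\le d$. Otherwise $w_\ell(\tau)=0$. In particular $w_\ell(\tau^0)=1$ for $\ell\le m$, and $w_\ell(\tau)=0$ for $\ell>m\tau^0/\tau+1/3$.

We claim that, along any subsequence,

$$\tau_n\le\tfrac32\tau^0\ \text{ and }\ \Lambda_n(\tau_n)\ge E-o(1)\quad\Longrightarrow\quad \tau_n=\tau^0+o(1/T).\tag{8}$$

Indeed, (7) forces $w_\ell(\tau_n)\to1$ whenever $c_\ell\ne0$. By (4), each point of $\Sigma$ is then within $o(1/T)$ of a positive multiple of $1/\tau_n$. So every limit point of $\tau_n$ is a positive period of $s_0$, and hence equals $\tau^0$. The multiple close to $\ell/\tau^0$ is thus eventually $\ell/\tau_n$, which proves (8).

Let $\tau^*$ maximize $\Lambda_n$ on $\Theta_n$. As $\Lambda_n(\tau^*)\ge\Lambda_n(\tau^0)\to E$, some $w_\ell(\tau^*)$ is non-zero, so $\tau^*=O(m)$. By (8), $\tau^*\ge\tau^0-o(1/T)$, so $w_\ell(\tau^*)=0$ for $\ell>m$. Now (7) gives

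$$\Lambda_n(\tau^*)\le\Lambda_n(\tau^0)+O(m\eta_n),$$

and $m\eta_n=o(\gamma_n)$ by (A) and (2). Hence $\tilde\tau\le\tau^0$.

Apply (8) to $\tilde\tau$, and then to a maximizer over the closure of the window defining $\hat\tau$. This maximizer is $\tau^0+o(1/T)$, so it is interior. We conclude by (5) with $A=\{1,\dots,m\}/\tau^0$, and by Proposition 1. □

## 4 The two periods model.

Now $s_0=s_1+s_2$. As in GL, the periods $\tau_1^0<\tau_2^0$ belong to a known interval $\Theta=[\delta,\Delta]$ with $\delta>0$.

### 4.1 Identifiability.

Consider, for a pair $\theta$, the implication

$$\textbf{(I)}:\quad 0<\theta_1\le\theta_2\le\tau_2^0\quad\Longrightarrow\quad\theta_2=\tau_2^0\ \text{ and }\ \theta_1\ge\tau_1^0 .$$

The pair $(s_1,s_2)$ belongs to the identifiable class $\mathcal S$ of GL if (I) holds whenever $s_0$ is a sum of two functions with least periods $\theta_1$ and $\theta_2$. Theorem 2 of GL is stated on a subclass $\tilde{\mathcal S}$. We work on all of $\mathcal S$.

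**Proposition 2.** *One has $(s_1,s_2)\in\mathcal S$ if and only if (I) holds whenever $\Sigma\subset\mathcal L(\theta)$. In that case $\Sigma$ is contained in no single progression $\mathbb Z/\vartheta$ with $0<\vartheta\le\tau_2^0$.*

*Proof.* Suppose that $s_0$ is a sum of functions with periods $\theta_1$ and $\theta_2$. Taking differences with these two steps gives $a_\lambda(e(\lambda\theta_1)-1)(e(\lambda\theta_2)-1)=0$, so $\Sigma\subset\mathcal L(\theta)$. This proves sufficiency.

Conversely, let $(s_1,s_2)\in\mathcal S$. If $s_0$ had a period $\vartheta\le\tau_2^0$, we could write it as $c\cos(2\pi Nt/\vartheta)$ plus a non-constant remainder, with $c\neq0$ and $\vartheta/N<\tau_1^0$. This contradicts (I), and proves the last assertion.

Now let $\Sigma\subset\mathcal L(\theta)$ with $\theta_1\le\theta_2\le\tau_2^0$. Splitting the series of $s_0$ gives two functions with periods $\theta_1$ and $\theta_2$. Neither is constant, by the previous paragraph. Their least periods, in increasing order, satisfy (I) and are at most $\theta_1$ and $\theta_2$. So $\theta$ satisfies (I). □

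Write

$$s_0=a_0+p_1+p_2+g,$$

where $p_i$ is the sum of the $h_\lambda$ with $\lambda>0$ in $\mathbb Z/\tau_i^0$ only, and $g$ is the sum of those with $\lambda$ in both progressions. Put

$$F_i=\langle p_i,p_i\rangle,\qquad G=\langle g,g\rangle .$$

On $\mathcal S$, Proposition 2 gives $F_1,F_2>0$. An irrational ratio $\tau_1^0/\tau_2^0$ gives $g=0$.

When $g=0$, any harmonics common to $s_1$ and $s_2$ cancel. We then delete them from both components, so that $s_i-p_i$ is constant and $s_0$ is unchanged. This convention is implicit in GL's assertion that the information matrix is then diagonal.

### 4.2 Consistent and efficient estimation of the two periods.

The estimator is built in three steps. Ties are broken measurably.

**Step 1.** Accept $\theta\in\Theta^2$, with $\theta_1\le\theta_2$, if every $\mu\in[0,m]$ such that $|D(\mu)|>1/m$ satisfies

$$\operatorname{dist}(\mu,\mathcal L(\theta))\le n^{-1/2}.$$

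The accepted pairs form a compact set. Let $\tilde\tau$ minimize $\theta_2+\theta_1/m$ over it, with $\tilde\tau=(\delta,\Delta)$ if it is empty.

**Step 2.** For $i=1,2$, let

$$J_i=\{1\le k\le m:\ \operatorname{dist}(k/\tilde\tau_i,\ \mathbb Z/\tilde\tau_{3-i})>1/m\}.$$

Let $\check\tau_i$ maximize $\sum_{k\in J_i}|D(k/\tau)|^2$ over $|\tau-\tilde\tau_i|\le m^{-3}$.

**Step 3.** This step serves only to reproduce the expansion of GL when $g\ne0$. Let $\mathcal K$ be the set of $(k,k')\in\{1,\dots,m\}^2$ such that $|k/\tilde\tau_1-k'/\tilde\tau_2|\le1/m$. Define

$$H(\tau)=\Lambda_n(\tau_1)+\Lambda_n(\tau_2)-\operatorname{Re}\sum_{(k,k')\in\mathcal K}D(k/\tau_1)\overline{D(k'/\tau_2)}.\tag{9}$$

This is the criterion of GL with an index set that does not depend on $\tau$. Fix an integer $L\geq 1$. If $\mathcal K$ meets $\{1,\dots,L\}^2$ and $\nabla^2H(\check\tau)$ is invertible, set

$$\hat\tau=\check\tau-\nabla^2H(\check\tau)^{-1}\nabla H(\check\tau).$$

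Otherwise set $\hat\tau=\check\tau$.

With $\Gamma=\operatorname{diag}(1/\tau_1^0,1/\tau_2^0)$, define

$$W_n=\Gamma\begin{pmatrix}S_n[p_1+g/2]\\S_n[p_2+g/2]\end{pmatrix},\qquad K_*=\Gamma\begin{pmatrix}F_1-G&3G/2\\3G/2&F_2-G\end{pmatrix}\Gamma,$$

$$M_*=\sigma_0^2\,\Gamma\begin{pmatrix}F_1+G/4&G/4\\G/4&F_2+G/4\end{pmatrix}\Gamma .$$

In the notation of GL, $p_i(t)=\tilde f_i(t/\tau_i^0)$ and $g(t)=g_0(t/\tau_*)$ up to additive constants. So these are their score and their matrices, except that their $M_*$ has $\sigma_0^{-2}$ in place of the correct factor $\sigma_0^2$. Their statement presupposes that $K_*$ is invertible, which is automatic when $g=0$.

**Theorem 2.** *Assume (S1), (N), $(s_1,s_2)\in\mathcal S$ and $\tau^0\in\Theta^2$.*

*(i) For $i=1,2$,*

$$v_n(\check\tau_i-\tau_i^0)=\tau_i^0\,S_n[p_i]/F_i+R_n.\tag{10}$$

*In particular $\check\tau-\tau^0=o_P(1/n)$. Under (A), the left sides of (10) converge to independent centred Gaussian variables with variances $(\sigma_0\tau_i^0)^2/F_i$.*

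*(ii) If $g\ne0$, assume also that $K_*$ is invertible and that the reduced fraction $\tau_1^0/\tau_2^0$ has denominator at most $L$. Then*

$$v_n(\hat\tau-\tau^0)=K_*^{-1}W_n+R_n.\tag{11}$$

*Under (A), the remainder is $o_P(1)$ and the limit law is $\mathcal N(0,K_*^{-1}M_*K_*^{-1})$.*

*(iii) Under (A), if $g=0$, and in particular if the ratio is irrational, both $\check\tau$ and $\hat\tau$ are efficient.*

The only global argument is the following lemma.

**Lemma 3.** *Under the same assumptions, $\tilde\tau-\tau^0=O(n^{-1/2})$.*

*Proof.* If $\mu\in[0,m]$ is farther than $n^{-1/2}$ from $\mathcal L(\tau^0)$, Lemma 1 and (2) give

$$|D(\mu)|\le C\sqrt n/T+\eta_n=o(1/m).$$

So $\tau^0$ is accepted for large $n$, and

$$\tilde\tau_2+\tilde\tau_1/m\le\tau_2^0+\tau_1^0/m.\tag{12}$$

For each $\lambda\in\Sigma$, Lemma 1 with a small fixed $d$ gives $D(\lambda)\to a_\lambda\ne0$. Hence $\operatorname{dist}(\lambda,\mathcal L(\tilde\tau))\le n^{-1/2}$ for large $n$.

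Take a subsequence along which $\tilde\tau\to\theta$. Then $\Sigma\subset\mathcal L(\theta)$, and $\theta_2\le\tau_2^0$ by (12). Proposition 2 yields $\theta_2=\tau_2^0$ and $\theta_1\ge\tau_1^0$. It also yields, for each $i$, a point $k_i/\theta_i$ of $\Sigma$ outside $\mathbb Z/\theta_{3-i}$.

For large $n$, the point of $\mathcal L(\tilde\tau)$ nearest to $k_i/\theta_i$ is $k_i/\tilde\tau_i$. It follows that $|\tilde\tau_i-\theta_i|\le\Delta^2n^{-1/2}$. Returning to (12),

$$\tilde\tau_1\le\tau_1^0+m(\tau_2^0-\tilde\tau_2)=\tau_1^0+o(1).$$

Thus $\theta=\tau^0$. The whole sequence therefore converges to $\tau^0$, and the bound just obtained applies to it. □

*Proof of Theorem 2.* By Lemma 3, replacing $\tilde\tau$ by $\tau^0$ moves each harmonic of index $O(m)$ by $O(m/\sqrt n)=o(1/m)$.

(i) Consequently the points of $A_i=J_i/\tau_i^0$ are isolated, and $A_i$ converges to the set of positive frequencies that lie in $\mathbb Z/\tau_i^0$ only. Lemma 2 applies with $p=p_i$. The criterion of Step 2 is $C_{A_i}(x,x)$ with $x=\tau/\tau_i^0$, and its window contains $\tau_i^0$ because $n^{-1/2}=o(m^{-3})$.

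Let $x_n=\check\tau_i/\tau_i^0$. Comparing the criterion at $x_n$ and at $1$, Lemma 2(i) gives

$$\sum_{\lambda\in A_i}|a_\lambda|^2\Big(1-\big|\varphi_0\big(\lambda t_n(1/x_n-1)\big)\big|^2\Big)\le o(1).$$

All terms are non-negative. Keep one fixed $\lambda$ with $a_\lambda\ne0$, which exists since $p_i\neq0$. By (4), $x_n=1+o(1/T)$. So $\check\tau_i$ is interior to its window, and (5) gives (10). The error is $O_P(1/v_n+\rho_n/T)=o_P(1/n)$, and the limit law follows from Proposition 1.

(ii) For large $n$, a fixed pair $(k,k')$ belongs to $\mathcal K$ exactly when $k/k'=\tau_1^0/\tau_2^0$. Suppose first that no pair in $\{1,\dots,L\}^2$ has this property. Then $\hat\tau=\check\tau$, and $g=0$ by hypothesis, so (11) is (10).

Otherwise the ratio is rational, and $\mathcal L(\tau^0)$ lies in a lattice. For large $n$, all its points are isolated and $\mathcal K$ consists exactly of the pairs in $\{1,\dots,m\}^2$ with $k/\tau_1^0=k'/\tau_2^0$. With $B_i=\{1,\dots,m\}/\tau_i^0$, this means that

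$$H(x\tau_1^0,y\tau_2^0)=C_{B_1}(x,x)+C_{B_2}(y,y)-C_{B_1\cap B_2}(x,y).$$

Apply Lemma 2 to the three terms, with $p$ equal to $p_1+g$, $p_2+g$ and $g$. We obtain

$$\nabla H(\tau^0)=\frac T{\sqrt n}(W_n+R_n),\qquad T^{-2}\nabla^2H(\tau)\to-K_*\quad\text{if }\tau=\tau^0+o(1/T).\tag{13}$$

So the Newton step is taken, and

$$\nabla H(\check\tau)=\nabla H(\tau^0)-T^2(K_*+o(1))(\check\tau-\tau^0).$$

Substituting into the definition of $\hat\tau$,

$$v_n(\hat\tau-\tau^0)=(K_*^{-1}+o(1))(W_n+R_n)+o\big(v_n|\check\tau-\tau^0|\big).$$

Together with (10), this is (11). Proposition 1 gives $W_n\Rightarrow\mathcal N(0,M_*)$.

(iii) When $g=0$ and (A) holds, both (10) and (11) reduce to (6). □

### 4.3 Why the original statement has to be amended.

We recall the estimator of GL. Its criterion $\mathcal H_n$ is (9) with $\mathcal K$ replaced by the set of pairs such that $|\tau_1/\tau_2-k/k'|\le\beta_n$, where $\beta_n\to0$. For a threshold $\gamma\in(0,1)$, let

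$$\mathcal U_n=\Big\{\tau\in\Theta^2:\ \mathcal H_n(\tau)\ge(1-\gamma)\sup_{\Theta^2}\mathcal H_n\Big\},$$

$$\xi_2=\inf\{\tau_2:\tau\in\mathcal U_n,\ \tau_1<\tau_2\},\qquad \xi_1=\inf\{\tau_1:(\tau_1,\xi_2)\in\mathcal U_n\}.$$

Then $\tau^{GL}$ maximizes $\mathcal H_n$ over the $\tau\in\Theta^2$ such that $\tau_1<\tau_2$ and $|\xi_i/\tau_i-1|<1/8$ for $i=1,2$.

**Proposition 3.** *Assume (N) and take $\Theta=[1/2,2]$. The two-component signals below all satisfy (S1) and belong to the class $\tilde{\mathcal S}$ of GL.*

*(a) For $s_0(t)=2\cos(2\pi t)+\cos(2\pi t/\sqrt2)$, the estimator $\tau^{GL}$ is inconsistent for every choice of $\gamma$ and $\beta_n\to0$.*

*(b) Let $z_n/n\to\infty$, for instance $z_n=v_n$. For every estimator $\tau^*$ there is a signal with irrational ratio at which $z_n(\tau^*-\tau^0)$ is not tight. The same impossibility holds in the single period model.*

*(c) Let $f_1(x)=f_2(x)=\sum_{k\ge1}2^{-k}\cos(2\pi kx)$ and $\tau_2^0=\sqrt2$, so that (A) holds if $t_n\log n\to0$. No estimator satisfies (11) with remainder $o_P(1)$ at every $\tau_1^0\in(3/4,5/4)$ for which $K_*$ is invertible.*

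Part (b) also shows that, under (S1) alone, the rate $1/n$ of Theorem 2(i) cannot be improved over the whole class.

## 5 Proofs.

### 5.1 Proof of Lemma 1.

As a function of $\mu t_n$, $Z_r$ is 1-periodic, with Lipschitz constant at most $2\pi\sum_j|\varepsilon(j)|=O_P(n)$. Its supremum therefore differs by $O_P(1/n)$ from its maximum over $n^2$ equally spaced points.

The real and imaginary parts of $Z_r(\mu)$ are centred Gaussian with variance at most $\sigma_0^2/n$. So this maximum exceeds $\frac12n^{-1/2}\log n$ with probability at most

$$4n^2\exp\big(-(\log n)^2/(32\sigma_0^2)\big)\to0.$$

For the second assertion, write $D_r(\mu)-Z_r(\mu)=\sum_\lambda a_\lambda\varphi_r((\mu-\lambda)t_n)$ and consider the terms with $|\lambda-\mu|>d$. Those with $|\lambda|>1/(2t_n)$ contribute at most $\rho_n$. The others have $|\mu-\lambda|t_n\le3/4$, so by (3) they contribute at most $C\sum_\lambda|a_\lambda|/(Td)$. □

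### 5.2 Proof of Lemma 2.

The set $A$ has $O(m)$ points. If $\lambda\in A$ and $x-1=O(m^{-3})$, then $\lambda/x-\lambda=O(m^{-2})$. Since $\lambda$ is isolated, Lemma 1 with $d=1/(4m)$ gives, uniformly,

$$D_r(\lambda/x)=a_\lambda\varphi_r\big(\lambda t_n(1/x-1)\big)+Z_r(\lambda/x)+O(m/T+\rho_n).\tag{14}$$

The last two terms are $O(\eta_n)$.

(i) Square (14) and sum over $A$. The error is $O(m\eta_n)=o(1)$.

(ii) We have $\partial_xD(\lambda/x)=2\mathrm i\pi\lambda Tx^{-2}D_1(\lambda/x)$. As $\overline DD$ is real,

$$\frac{2\sqrt n}T\,\partial_xC_A(1,1)=-4\pi\sqrt n\sum_{\lambda\in A}\lambda\operatorname{Im}\Big[\overline{D(\lambda)}\,\big(D_1-\tfrac12D\big)(\lambda)\Big].$$

Since $\varphi_1(0)-\frac12=\frac1{2n}$, (14) shows that the bracket equals

$$\overline{a_\lambda}\,\big(Z_1-\tfrac12Z_0\big)(\lambda)+O\big(|a_\lambda|(m/T+\rho_n)+\eta_n^2\big).$$

The first term contributes exactly $S_n[h_\lambda]$. By (S1), the errors contribute $\sqrt n\,O(m/T+\rho_n+m^2\eta_n^2)$, which is of the form $R_n$ by (2).

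It remains to replace $A$ by $A^0$. For fixed $N$ and large $n$, this changes $\sum_\lambda S_n[h_\lambda]$ by at most $\sum_{\lambda>N}|S_n[h_\lambda]|$. The expectation of this bound is at most $C\sum_{\lambda>N}\lambda|a_\lambda|$, which tends to 0 as $N\to\infty$. The change is thus $o_P(1)$. The formula for $\partial_y$ follows by symmetry.

(iii) Differentiating again,

$$T^{-2}\partial_x^2D(\lambda/x)=-(2\pi\lambda)^2x^{-4}D_2(\lambda/x)-4\mathrm i\pi\lambda T^{-1}x^{-3}D_1(\lambda/x).$$

For fixed $\lambda\in A^0$ and $x=1+o(1/T)$, (14) gives $D_r(\lambda/x)\to a_\lambda/(r+1)$. After division by $T^2$, the pure second derivatives of the term of index $\lambda$ thus tend to

$$-(2\pi\lambda)^2|a_\lambda|^2/3=-2\langle h_\lambda,h_\lambda\rangle,$$

and its mixed derivative tends to

$$(2\pi\lambda)^2|a_\lambda|^2/4=\tfrac32\langle h_\lambda,h_\lambda\rangle.$$

By (14), the terms with $\lambda>N$ contribute $O\big(\sum_{\lambda>N}\lambda^2|a_\lambda|^2+m^3\eta_n^2\big)$. Let $n$ and then $N$ tend to infinity. □

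### 5.3 Proof of Proposition 1.

We use two classical results.

- *Le Cam's third lemma* (van der Vaart, 1998, Example 6.7). Suppose that a statistic and a log-likelihood ratio are jointly asymptotically Gaussian, and that the limiting mean of the latter is minus half its limiting variance. Then under the alternative, the limit law of the statistic is shifted by their limiting covariance.
- *The convolution theorem* (Hájek, 1970). Suppose that the log-likelihood ratios are $u^\top V_n-\frac12u^\top Iu+o_P(1)$, with $V_n\Rightarrow\mathcal N(0,I)$ and $I$ invertible. Then $\mathcal N(0,I^{-1})$ is a convolution factor of the limit law of every regular estimator.

If $q(t)=\sum q_\lambda e(\lambda t)$ converges absolutely and $r\le2$, then (3) and dominated convergence give

$$\frac1n\sum_{j=1}^n(j/n)^rq(jt_n)=\sum_\lambda q_\lambda\varphi_r(-\lambda t_n)\to\frac{q_0}{r+1}.\tag{15}$$

The functions $f_i'$ and $b_i$ are uniformly continuous. So a local alternative shifts the mean of $X(j)$ by $n^{-1/2}(d_j+o(1))$, uniformly in $j$, where

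$$d_j=B(jt_n)+\Big(\frac12-\frac jn\Big)\sum_i\frac{u_i}{\tau_i^0}s_i'(jt_n),\qquad B(t)=\sum_i\Big(b_i(t/\tau_i^0)-\frac{u_i}{2\tau_i^0}s_i'(t)\Big).$$

Expanding the Gaussian densities, the log-likelihood ratio is

$$\frac1{\sigma_0^2\sqrt n}\sum_jd_j\varepsilon(j)+\frac c{\sigma_0\sqrt n}\sum_j\Big(\frac{\varepsilon(j)^2}{\sigma_0^2}-1\Big)-\frac1{2n\sigma_0^2}\sum_jd_j^2-\frac{c^2}{\sigma_0^2}+o_P(1).$$

By (15) and Lindeberg's theorem, it is jointly asymptotically Gaussian with the $S_n[p]$, and its limiting mean is minus half its limiting variance.

We have $\int_0^1(\frac12-x)\,dx=0$ and $\int_0^1(\frac12-x)^2dx=\frac1{12}$. So (15) shows that the limiting covariance of $S_n[p]$ with $S_n[q]$ is $\sigma_0^2\langle p,q\rangle$. Its limiting covariance with the log-likelihood ratio is $\sum_iu_i\langle p,s_i\rangle/\tau_i^0$. The third lemma gives the first assertion.

Under the hypothesis of the second assertion, it follows that an estimator satisfying (6) is regular, with limit law $\mathcal N(0,I_*^{-1})$. Now take $c=0$ and $b_i=u_if_i'/(2(\tau_i^0)^2)$, so that $B=0$. This submodel satisfies the hypothesis of the convolution theorem with $I=I_*$, which proves efficiency. □

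### 5.4 Proof of Proposition 3.

In all three examples, $\tau_2^0=\sqrt2$, $\tau_1^0\in(3/4,5/4)$, and $\Sigma$ contains $1/\tau_1^0$ and $1/\tau_2^0$. Suppose that $\Sigma\subset\mathcal L(\theta)$ with $\theta_1\le\theta_2\le\tau_2^0$. The second frequency forces $\theta_2=\tau_2^0$, and the first then forces $\theta_1\ge\tau_1^0$. So the signals belong to $\mathcal S$ by Proposition 2.

The further conditions (S2) and (I1)–(I5) defining $\tilde{\mathcal S}$ bound the energy of certain sets of harmonics by a fraction $1-h$ of a total energy. None of these sets contains the first harmonic. In our examples the first harmonic carries at least half the non-constant energy of each of $f_i$, $\tilde f_i$ and $g_0$. So these conditions hold with $h=1/2$.

**(a)** If $\tau$ is near $1$ or $\sqrt2$, Lemma 1 gives $D(k/\tau)=O(\eta_n)$ for $2\le k\le m$. These harmonics contribute $O(m^2\eta_n)=o(1)$ to $\mathcal H_n$. Near $\tau^0=(1,\sqrt2)$, the pair $(k,k')=(1,1)$ is absent from the cross term. Hence

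$$\mathcal H_n(\tau)\le5/4+o(1)\quad\text{if }\tau\to\tau^0 .$$

Define $\theta_n$ by $1/\theta_{n,1}=1+1/(4T)$ and $1/\theta_{n,2}=1-1/(4T)$. Then

$$D\big(1\pm1/(4T)\big)\to\int_0^1e(\mp x/4)\,dx=\frac2\pi(1\mp\mathrm i).$$

The cross term tends to 0, so $\mathcal H_n(\theta_n)\to16/\pi^2>5/4$.

Suppose that $\tau^{GL}\to\tau^0$ along a subsequence of outcomes in $\Omega_n$. Then eventually $\xi_1<1.13$ and $\xi_2>1.23$. The set over which $\tau^{GL}$ maximizes therefore contains a point $(\tau_1,\xi_2)$ of $\mathcal U_n$, so $\tau^{GL}\in\mathcal U_n$. Since $\mathcal H_n(\theta_n)>\mathcal H_n(\tau^{GL})$, we also have $\theta_n\in\mathcal U_n$. This gives $\xi_2\le\theta_{n,2}\to1$, a contradiction.

**A category argument.** Let the signals be indexed by an open subset $\mathcal X$ of a Banach space, with periods $\tau(x)$ and sampled values continuous in $x$. Suppose that $z_n(\tau^*-\tau(x))$ is tight at each point of a residual subset. Then there are a constant $C$ and a non-empty open set $U$ such that

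$$P_x\big(z_n|\tau^*-\tau(x)|\le C\big)\ge2/3\quad\text{for all }n\text{ and all }x\in U.\tag{16}$$

Indeed, for fixed $n$ the law $P_x$ is continuous in total variation. So for each integer $C$, the set of $x$ satisfying these inequalities for all $n$ is closed. These sets cover a residual set, and by Baire's theorem one of them has non-empty interior. In both applications below, the signals with irrational ratio form a residual set.

**(b)** Use the submultiplicative norm $\|f\|=\sum_k(1+|k|)|c_k(f)|$. Fix $s_2(t)=\cos(2\pi t/\sqrt2)$. Let $(\tau_1^0,f_1)$ range over the product of $(3/4,5/4)$ and a small ball around $\cos(2\pi x)$.

If (b) fails, (16) holds. Choose $(\theta,f)\in U$ with $f$ a trigonometric polynomial, and choose $\kappa_n\downarrow0$ with $\kappa_nz_n/n\to\infty$. Put $N=\lfloor\theta/t_n\rfloor$, and define $\theta_n$ and $\theta_n'$ by

$$\frac{Nt_n}{\theta_n}=1+\frac1{2n},\qquad \frac{Nt_n}{\theta_n'}=1+\frac{1+\kappa_n}{2n}.$$

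Both tend to $\theta$, and $\theta_n-\theta_n'\sim\theta\kappa_n/(2n)$.

Let $\chi$ be real, smooth and 1-periodic, with $\chi(x)=x$ on $[0,1/2]$. Set

$$f^{(n)}(x)=f\big(x+\kappa_n\chi(Nx)/N\big).$$

For $1\le j\le n$ we have $\chi(Njt_n/\theta_n)=j/(2n)$, and hence

$$f^{(n)}(jt_n/\theta_n)=f(jt_n/\theta_n').$$

So the parameters $(\theta_n,f^{(n)})$ and $(\theta_n',f)$ give the same law.

Since $\|b(N\cdot)\|\le N\|b\|$ for every $b$, and $f$ has finitely many harmonics,

$$\|f^{(n)}-f\|\le\sum_k(1+|k|)|c_k(f)|\,N\Big(\exp\big(2\pi|k|\kappa_n\|\chi\|/N\big)-1\Big)=O(\kappa_n).$$

Both parameters thus lie in $U$ for large $n$. As $z_n|\theta_n-\theta_n'|\to\infty$, (16) gives two disjoint events, each of probability at least $2/3$ under the same law. This is impossible. Removing $s_2$ proves the statement for one period.

**(c)** Such an estimator would satisfy (16) with $z_n=v_n$ on an interval $U$ of values of the first period. Choose $\tau_1^0\in U$ such that the ratio is rational with a large denominator. Then $G$ is positive and small, while $F_1$ and $F_2$ stay bounded away from 0. So $K_*$ is invertible.

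Consider the alternative with periods $\tau^{(n)}=(\tau_1^0+u/v_n,\tau_2^0)$ and unchanged shapes. By (11) and Proposition 1, $v_n(\tau^*-\tau^{(n)})$ has a Gaussian limit. Its covariance does not depend on $u$, and its mean is $uw$ for a fixed vector $w$. The second coordinate of $K_*w$ is

$$\frac{\langle g,s_1\rangle-3G}{2\tau_1^0\tau_2^0}.$$

All Fourier coefficients are non-negative, so $\langle g,s_1\rangle\le G$, and therefore $w\ne0$. Taking $u$ large contradicts (16). □
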